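\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=5ex}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tb}{\Theta_{\mathrm{bin}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ctr}{\tfrac12\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Relax and penalize without fractional minimizers: a parity\\ approach to mixed-binary hyperparameter optimization}
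\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary hyperparameters of a bilevel model can be optimized by relaxing them to $[0,1]$ and penalizing fractional values. However, for Lipschitz objectives, the theorem of Venturini et al.\ guarantees that a local minimizer is binary only if it is already within $\ell_\infty$-distance less than $1/2$ of a feasible binary vector. We remove this proximity condition on every $0/1$ polytope. To this end we introduce an explicit concave penalty that does not depend on the constraints, is evaluated in linear time, and can be taken arbitrarily close to the usual quadratic penalty. By a parity argument, all local minimizers are binary once the penalty weight exceeds a constant times the Lipschitz constant times the longest edge of the polytope. Up to a logarithmic factor, no constraint-independent Lipschitz penalty has a better threshold. We also prove that a projected hypergradient method reaches a binary vector in polynomially many steps, with arbitrary bounded hypergradient estimates. For group structure estimation and data distillation, the threshold has no explicit dependence on the dimension.
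\end{abstract}

\section{Introduction}

Selecting training samples, grouping features and pruning networks are discrete decisions, and treating them as hyperparameters leads to bilevel problems with binary upper-level variables. Venturini et al.~\cite{V} proposed to relax such a variable $\theta$ to a convex set $\Theta\subseteq[0,1]^p$ and to add the term $\varphi(\theta)/\eps$ to the objective, where
\[
\varphi(\theta)=\sum_{i=1}^p\theta_i(1-\theta_i).
\]
Since solvers only return local solutions, the decisive question is whether these are binary. The main result of~\cite{V}, their Theorem~2, gives a partial answer for an $L$-Lipschitz objective. If $0<c<1/2$ and $\eps<(1-2c)/L$, then a local minimizer at $\ell_\infty$-distance less than $c$ from a feasible binary vector is binary. Accordingly, their method is proved to terminate only under the hypothesis that its iterates keep coming this close \cite[Theorem~3]{V}. The hypothesis cannot be checked in advance, and it can fail. Our purpose is to dispense with it.

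\textbf{Related works.}
The penalty $\varphi$ goes back to Raghavachari~\cite{R}, and equivalence of global minimizers is known for many separable penalties; see, e.g., \cite{LR}. In Liu et al.~\cite{L1}, the quadratic penalty is studied over the convex hull of the discrete set. If the objective has a Lipschitz gradient, a large penalty makes it strictly concave, which also excludes fractional local minimizers. For objectives that are only Lipschitz, global exactness is obtained from error bounds for specific sets. In Zhou et al.~\cite{Z} and Li and Zhou~\cite{LZ}, separable penalties with a sharp peak make all KKT points binary, and in~\cite{LZ} a method is shown to terminate finitely for smooth objectives. These are the results closest to ours. They concern the box $[0,1]^p$ and continuously differentiable objectives, and a single simplex constraint can bring fractional local minimizers back (Remark~\ref{rem:obs}).

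In the general theory of exact penalties, infeasible local minimizers are excluded whenever the penalty decreases at a uniform rate from every infeasible point; see Dolgopolik~\cite[Section~4]{Do}. We use this principle too. The distance to the feasible set, as in Clarke~\cite{C}, has such a rate. However, it depends on the constraints, and evaluating it means solving the combinatorial rounding problem. What is needed is one explicit formula with a uniform rate under all integral constraints. Two ingredients of our formula are known. The sum $\sum_i\min\{\theta_i,1-\theta_i\}$ is the merit function of the feasibility pump~\cite{DLR}, and $\norm{\cdot}_1-\norm{\cdot}_\infty$ is used to promote $1$-sparse vectors~\cite{L2}. We are not aware of an earlier use of the parity argument or of a comparable lower bound.

\textbf{Contributions and outline.}
After fixing the setting in Section~\ref{sec:problem}, we determine in Section~\ref{sec:penalty} what $\varphi$ itself guarantees on a $0/1$ polytope (Theorem~\ref{thm:quad}). We then define penalties $\psi_N$ that converge to $\varphi$ and prove our main result, Theorem~\ref{thm:main}. It retains the conclusion of \cite[Theorem~2]{V} for every convex $\Theta$. In addition, on a $0/1$ polytope with edges of length at most $\ell$, \emph{every} local minimizer is binary as soon as $\eps<1/(2N\ell L)$. Theorem~\ref{thm:lower} shows that this threshold is optimal up to a factor of order $\log\ell$, and Theorem~\ref{thm:smooth} gives a smooth alternative for semialgebraic objectives. Section~\ref{sec:method} derives finite termination with explicit bounds. Section~\ref{sec:appl} specializes the results to the two applications of~\cite{V}, and Section~\ref{sec:conc} concludes.

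\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. The Euclidean norm is $\norm{\cdot}$, with closed balls $B_\rho(x)$. Distances to a set in $\norm{\cdot}$ and $\norm{\cdot}_\infty$ are $\dist$ and $\dist_\infty$. A \emph{$0/1$ polytope} is the convex hull of a nonempty subset of $\{0,1\}^p$. A point of $[0,1]^p\setminus\{0,1\}^p$ is \emph{fractional}.

\section{Problem statement}
\label{sec:problem}

Let $\lambda$ and $\theta$ be the continuous and the binary hyperparameters. Given a training loss $f$ with a unique minimizer and a validation loss $F$, we study
\begin{equation}\label{eq:orig}
\min_{(\lambda,\theta)\in\Lambda\times\Tb} G(\lambda,\theta):=F(\lambda,\theta,w(\lambda,\theta)),
\qquad w(\lambda,\theta)=\argmin_{w\in W(\lambda,\theta)}f(\lambda,\theta,w).
\end{equation}
The lower level enters only through $G$, and our standing hypotheses are those of~\cite{V}.

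\begin{assumption}\label{ass}\
\begin{enumerate}
\item The set $\Lambda\subseteq\R^m$ is compact and nonempty.
\item The set $\Theta\subseteq[0,1]^p$ is compact and convex, and $\Tb=\Theta\cap\{0,1\}^p$ is a nonempty proper subset of it.
\item The function $G$ is continuous on $\Lambda\times\Theta$, and there is $L>0$ such that $G(\lambda,\cdot)$ is $L$-Lipschitz on $\Theta$ for each $\lambda\in\Lambda$.
\end{enumerate}
\end{assumption}

We set $P=\conv\Tb\subseteq\Theta$ and let $\ell\ge1$ be an upper bound on the length of the edges of $P$. One can always take $\ell=\sqrt p$. The equality $\Theta=P$ says that $\Theta$ is a $0/1$ polytope. It holds for totally unimodular constraints with integer right-hand sides, and in particular in both applications of~\cite{V}.

\section{Reformulating the problem via a parity penalty function}
\label{sec:penalty}

For a penalty $\psi\ge0$ that vanishes exactly on $\{0,1\}^p$, consider
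\begin{equation}\label{eq:pen}
\min_{(\lambda,\theta)\in\Lambda\times\Theta} G(\lambda,\theta)+\frac1\eps\psi(\theta).
\end{equation}
We begin with $\psi=\varphi$. On a $0/1$ polytope, the unspecified threshold for global exactness in \cite[Theorem~1]{V} can be made explicit. Moreover, proximity to $\Tb$ can be traded for a lower bound on the radius of optimality. The proof is in Appendix~\ref{app:quad}.

\begin{theorem}\label{thm:quad}
Let Assumption~\ref{ass} hold, and let $\psi=\varphi$, $0<\eps<1/(2L)$, $\rho>\eps L$ and $\bar\lambda\in\Lambda$. If $\bar\theta\in P$ minimizes $G(\bar\lambda,\cdot)+\varphi/\eps$ on $\Theta\cap B_\rho(\bar\theta)$, then $\bar\theta\in\Tb$. In particular, if $\Theta=P$, the global minimizers of \eqref{eq:orig} and \eqref{eq:pen} coincide.
\end{theorem}

\begin{remark}\label{rem:obs}
The following examples show what a theorem on \emph{all} local minimizers has to overcome.
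\begin{enumerate}
\item Let $\Theta=[0,1]$ and $G(\theta)=L\abs{\theta-1/2}$. The point $1/2$ minimizes $G+\varphi/\eps$ within radius $\eps L$, and globally if $\eps\ge1/(2L)$. Thus both constants in Theorem~\ref{thm:quad} are sharp. Every continuous penalty that is differentiable on $]0,1[$ also leaves a fractional local minimizer for all $\eps$: place the kink of $G$ at a maximizer of the penalty.
\item A sharp peak at $1/2$ is not enough. Let $\Theta$ be the standard simplex in $\R^3$, let $b=\frac13\mathbf 1$, and take $w(\theta)=\argmin_{w\ge0}\norm{w-\theta+b}^2$ and $F=\sum_iw_i$. Then $G(\theta)=\norm{\theta-b}_1/2$ on $\Theta$. If $\psi(\theta)=\sum_i\chi(\theta_i)$ with $\chi$ differentiable at $1/3$, then $\psi(\theta)-\psi(b)=o(\norm{\theta-b})$ on $\Theta$. Hence $b$ is a local minimizer for every $\eps$. This applies to $\chi(t)=\min\{t,1-t\}$ and to the penalty of~\cite{LZ}.
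\item No continuous penalty works for all convex $\Theta$. For $p=1$, let $t_0$ maximize $\psi$ and choose $t_1\in\,]t_0,1[$ with $\psi(t_1)<\psi(t_0)$. If $\Theta=[0,t_1]$ and $G=0$, a minimizer of $\psi$ on $[t_0,t_1]$ is a fractional local minimizer for every $\eps$.
\end{enumerate}
\end{remark}

We therefore perturb $\varphi$ in a nonsmooth and nonseparable way. Fix an integer $N\ge1$, write $d_i(\theta)=\min\{\theta_i,1-\theta_i\}$, and define
\begin{equation}\label{eq:psi}
\psi_N(\theta)=\sum_{i=1}^p h(d_i(\theta))-\frac1{2N}\max_{i\in[p]}d_i(\theta),
\qquad
h(t)=\frac1N\sum_{k=1}^{N+1}\min\Big\{t,\frac k{2N}\Big\}.
\end{equation}
The simplest case is $\psi_1=2\sum_id_i-\frac12\max_id_i$. The sum defining $h$ has a closed form, so $\psi_N$ is evaluated in $O(p)$ operations. By Lemma~\ref{lem:psi} in Appendix~\ref{app:aux}, $\psi_N$ is concave, and
\[
\varphi\le\psi_N\le\Big(1+\frac4N\Big)\varphi,
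\qquad
\psi_N-\varphi\ \text{ is }\ \frac2N\text{-Lipschitz for }\norm{\cdot}_1 .
\]

Its supergradients can be written down directly. Given $\theta\in[0,1]^p$, choose a vector $u\in\{0,1\}^p$ with $\abs{\theta_i-u_i}=d_i(\theta)$ for all $i$, and an index $j$ that maximizes $d_j(\theta)$. For each $i$, choose a one-sided derivative $\nu_i$ of $Nh$ at $d_i(\theta)$, which is an integer. We denote by $\D(\theta)$ the set of all resulting vectors $g$, where
\begin{equation}\label{eq:g}
g_i=(1-2u_i)z_i,\qquad z_j=\frac{2\nu_j-1}{2N},\qquad z_i=\frac{2\nu_i}{2N}\quad(i\ne j).
\end{equation}
The integer vector $2Ng$ has exactly one odd entry. If $\theta$ is fractional, that entry sits at a fractional coordinate. Thus $g$ cannot be orthogonal to an edge of $P$ along which this coordinate changes. Lemma~\ref{lem:parity} turns this observation into descent at the rate
\[
\sigma:=\frac1{2N\ell}.
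\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\psi=\psi_N$, and let $(\bar\lambda,\bar\theta)$ be a local minimizer of \eqref{eq:pen}. Then $\bar\theta\in\Tb$ in each of the following cases:
\begin{enumerate}
\item $\bar\theta\in P$ and $\eps<\sigma/L$;
\item $\dist_\infty(\bar\theta,\Tb)\le c\le1/2$ and $\eps<\big(1-2c+\frac1{2N}\big)/L$.
\end{enumerate}
Moreover, suppose that $\Theta=P$ and $\eps<\sigma/L$. Then the local minimizers of \eqref{eq:pen} are exactly the pairs $(\bar\lambda,\bar\theta)$ in which $\bar\theta\in\Tb$ and $\bar\lambda$ is a local minimizer of $G(\cdot,\bar\theta)$ on $\Lambda$, and the global minimizers of \eqref{eq:orig} and \eqref{eq:pen} coincide.
\end{theorem}

\begin{proof}
Suppose that $\bar\theta$ is fractional. In each case we find $g\in\D(\bar\theta)$ and a unit vector $e$ such that $\bar\theta+te\in\Theta$ for small $t>0$ and $\ip ge<-\eps L$. By Lemma~\ref{lem:psi}(ii), moving from $\bar\theta$ to $\bar\theta+te$ with $\bar\lambda$ fixed changes the objective by at most
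\[
tL+\frac t\eps\ip ge<0,
\]
which contradicts local minimality.

In case (i), take any $g\in\D(\bar\theta)$. Its index $j$ satisfies $d_j(\bar\theta)=\max_id_i(\bar\theta)>0$, so $0<\bar\theta_j<1$. Lemma~\ref{lem:parity} provides $e$ with $\ip ge\le-\sigma<-\eps L$.

In case (ii), take $u\in\Tb$ with $\norm{\bar\theta-u}_\infty\le c$. Since $c\le1/2$, this $u$ is admissible in \eqref{eq:g}. For a corresponding $g$, Lemma~\ref{lem:psi}(i) gives
\[
\ip g{u-\bar\theta}=-\sum_iz_i\abs{\bar\theta_i-u_i}\le-\Big(1-2c+\frac1{2N}\Big)\norm{u-\bar\theta}.
\]
As $\Theta$ is convex, $e=(u-\bar\theta)/\norm{u-\bar\theta}$ has the required properties.

Now let $\Theta=P$ and $\eps L<\sigma$. By (i), every local minimizer has $\bar\theta\in\Tb$, and fixing $\theta=\bar\theta$ shows that $\bar\lambda$ locally minimizes $G(\cdot,\bar\theta)$. Conversely, take a pair with these two properties and a feasible $(\lambda,\theta)$ close to it. Then $\psi_N(\theta)\ge\varphi(\theta)\ge\norm{\theta-\bar\theta}/2$. Since $\eps L<1/2$,
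\[
G(\lambda,\theta)+\frac1\eps\psi_N(\theta)\ge G(\lambda,\bar\theta)+\Big(\frac1{2\eps}-L\Big)\norm{\theta-\bar\theta}\ge G(\bar\lambda,\bar\theta).
\]
Finally, \eqref{eq:pen} has global minimizers by compactness. They all lie in $\Lambda\times\Tb$, where the two objectives agree, so the two solution sets are equal.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item Case (ii) covers the full range of \cite[Theorem~2]{V} for every $N$, and its proof follows the same idea. Case (i) is the new part.
\item Approximate KKT points are binary too. Let $\Theta=P$, let $\theta\in\Theta$ be fractional and $g\in\D(\theta)$, and let $\norm\xi\le L$. If $\zeta$ is normal to $\Theta$ at $\theta$, then it is orthogonal to the vector $e$ of Lemma~\ref{lem:parity}. Hence $\norm{\xi+g/\eps+\zeta}\ge\sigma/\eps-L$.
\item The proof of case (i) works in any norm, provided $L$ and $\ell$ are measured in that norm. For the box and the $\ell_1$ norm we have $\ell=1$ and, for smooth $G$, $L=\max\norm{\nabla_\theta G}_\infty$. With $N=1$ this recovers the threshold of~\cite{Z,LZ} up to a constant factor.
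\end{enumerate}
\end{remark}

The threshold in case (i) decreases like $1/\ell$. The next result shows that this is forced on every penalty chosen before the constraints, whether or not it is concave, separable or computable. Since rescaling $\psi$ only rescales $\eps$, we normalize by the $\ell_1$-Lipschitz constant, which equals $1$ for $\varphi$. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $2\le n\le p$ be integers, $\kappa>0$ and $\psi\colon[0,1]^p\to\R$. Suppose that, for $\norm{\cdot}_1$, either $\psi$ is $\kappa$-Lipschitz, or $\psi-\varphi$ is $\kappa$-Lipschitz and $\kappa\ge1/n$. Then there are a $0/1$ polytope $\Theta$ with edges of length at most $\sqrt n$ and a point $\theta^0\in\Theta$ such that
\[
\theta\mapsto L\norm{\theta-\theta^0}+\frac1\eps\psi(\theta)
\]
has a fractional local minimizer on $\Theta$ for all $\eps,L>0$ with $\eps L\ge C\kappa\log n/\sqrt n$.
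\end{theorem}

\begin{remark}
Take $\ell=\sqrt n$ and consider the best threshold for $\eps L$ that a single $1$-Lipschitz penalty can guarantee on all $0/1$ polytopes with edges of length at most $\ell$. Theorem~\ref{thm:main}, applied to $\psi_1/2$, and Theorem~\ref{thm:lower} place it between $1/(8\ell)$ and $2C\log\ell/\ell$. For $N\le2\ell^2$, the second alternative with $\kappa=2/N$ shows that the joint dependence $1/(N\ell)$ is also optimal up to a factor $O(\log\ell)$, among penalties as close to $\varphi$ as $\psi_N$ is.
\end{remark}

By Remark~\ref{rem:obs}(i), no smooth penalty works for all Lipschitz objectives. For a fixed semialgebraic objective, however, almost every member of a smooth family works, though we obtain no explicit threshold. For $a,b\in\,]-\frac1{10},\frac1{10}[^p$, set
\[
\varphi_{a,b}(\theta)=\sum_{i=1}^p\theta_i(1-\theta_i)(1+a_i+b_i\theta_i).
\]
The proof of the following result, in Appendix~\ref{app:smooth}, is a genericity argument in the spirit of~\cite{DIL}.

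\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{ass} hold with $\Theta=P$, and let $\Lambda$ and $G$ be semialgebraic. For almost every $(a,b)$ there is $\bar\eps>0$ such that, for $\psi=\varphi_{a,b}$ and $0<\eps\le\bar\eps$, all local minimizers of \eqref{eq:pen} lie in $\Lambda\times\Tb$.
\end{theorem}

\section{A finitely terminating penalty method}
\label{sec:method}

The method of~\cite{V} computes a local minimizer $(\lambda^k,\theta^k)$ of \eqref{eq:pen} for $\eps_k=\beta^k\eps_0$, where $0<\beta<1$, and stops when $\theta^k$ is binary. Theorem~\ref{thm:main} immediately gives termination with no hypothesis on the iterates.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $\Theta=P$, and let $\psi=\psi_N$. Whichever local minimizers are selected, the method stops no later than the first integer $k\ge0$ with
\[
k>\frac{\log(2N\ell L\eps_0)}{\log(1/\beta)}.
\]
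At termination, $\lambda^k$ is a local minimizer of $G(\cdot,\theta^k)$ on $\Lambda$.
\end{corollary}

Exact local minimizers are rarely available, because hypergradients come from truncated or stochastic lower-level solvers. Algorithm~\ref{alg} does not need them. It takes one projected step per iteration, and it differs from the corresponding step for $\varphi$ only in that $\nabla\varphi(\theta^k)$ is replaced by $g^k$, where $\norm{g^k-\nabla\varphi(\theta^k)}_\infty\le2/N$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$(\lambda^0,\theta^0)\in\Lambda\times\Theta$, a step size $s>0$, positive parameters $(\eps_k)$.}
\For{$k=0,1,2,\dots$}{
Obtain an estimate $\xi^k$ of a (sub)gradient of $G(\lambda^k,\cdot)$ at $\theta^k$, and pick $g^k\in\D(\theta^k)$.\;
Let $\theta^{k+1}$ be the projection of $\theta^k-s(\eps_k\xi^k+g^k)$ onto $\Theta$.\;
Choose $\lambda^{k+1}\in\Lambda$ by any rule.\;
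}
\caption{Projected hypergradient method with the parity penalty}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\Theta=P$ and $0<s\le2/(p\sigma)$. Suppose that $\eps_k\norm{\xi^k}\le\sigma/4$ for all $k\ge k_0$, the vectors $\xi^k$ being otherwise arbitrary. Then there is $\bar\theta\in\Tb$ such that
\[
\theta^k=\bar\theta\qquad\text{for all }\ k>k_0+\frac{8\psi_N(\theta^{k_0})}{s\sigma^2}.
\]
For $s=2/(p\sigma)$, this holds for all $k>k_0+8N\ell p^2$.
\end{theorem}

\begin{proof}
Fix $k\ge k_0$. Write $\theta=\theta^k$, $\theta^+=\theta^{k+1}$, $\Delta=\theta^+-\theta$, $\eta=\eps_k\xi^k$ and $g=g^k$, with $u,j,z$ as in \eqref{eq:g}. The projection satisfies
\begin{equation}\label{eq:vi}
\ip{g+\eta+\Delta/s}{\theta'-\theta^+}\ge0\qquad\text{for all }\theta'\in\Theta .
\end{equation}
Choosing $\theta'=\theta$ gives
\begin{equation}\label{eq:dec}
\ip g\Delta\le\frac\sigma4\norm\Delta-\frac1s\norm\Delta^2 .
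\end{equation}
Furthermore, $z_i\ge1/(2N)\ge\sigma$ by Lemma~\ref{lem:psi}(i), so
\begin{equation}\label{eq:sharp}
\ip g{\theta^+-u}=\sum_iz_i\abs{\theta_i^+-u_i}\ge\sigma\norm{\theta^+-u}.
\end{equation}
If $\theta$ is binary, then $u=\theta$, and \eqref{eq:dec} and \eqref{eq:sharp} force $\Delta=0$. Thus a binary iterate is never left.

Call the step \emph{long} if $\norm\Delta\ge s\sigma/2$. By \eqref{eq:dec} and Lemma~\ref{lem:psi}(ii), a long step decreases $\psi_N$ by at least $s\sigma^2/8$. Hence at most $8\psi_N(\theta^{k_0})/(s\sigma^2)$ consecutive steps, starting from $k_0$, are long.

It remains to show that a step that is not long ends in $\Tb$. For such a step, \eqref{eq:vi} yields
\begin{equation}\label{eq:short}
\ip g{\theta'-\theta^+}\ge-\tfrac34\sigma\norm{\theta'-\theta^+}\qquad\text{for all }\theta'\in\Theta .
\end{equation}
If $0<\theta_j^+<1$, Lemma~\ref{lem:parity} applied at $\theta^+$ contradicts \eqref{eq:short}. So $\theta^+_j\in\{0,1\}$, and therefore
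\[
\max_id_i(\theta)=d_j(\theta)\le\norm\Delta<\frac{s\sigma}2\le\frac1p .
\]
It follows that $\norm{\theta-u}_1<1$. The function $\norm{\cdot-u}_1$ is affine on $[0,1]^p$ and is at least $1$ at every binary vector other than $u$. Since $\theta\in\conv\Tb$, we must have $u\in\Tb$. Now \eqref{eq:short} with $\theta'=u$, together with \eqref{eq:sharp}, gives $\theta^+=u$.

The last assertion follows from $\psi_N\le p$.
\end{proof}

\section{Two examples from machine learning}
\label{sec:appl}

Assumption~\ref{ass} is verified in \cite[Section~5]{V} for both models below.

\paragraph{Group structure estimation.}
Each feature is assigned to exactly one group, so $\Theta$ is a product of standard simplices. This is a $0/1$ polytope, and an edge changes the group of a single feature. Hence $\ell=\sqrt2$.

\paragraph{Data distillation.}
An integer number $\tau$ of the $p$ samples is kept, so $\Theta=\{\theta\in[0,1]^p\colon\sum_i\theta_i=\tau\}$. This is a $0/1$ polytope, and an edge exchanges one sample for another. Again $\ell=\sqrt2$. The natural starting point $(\tau/p)\mathbf 1$ is at $\ell_\infty$-distance at least $1/2$ from $\Tb$, and so lies outside the region covered by \cite[Theorem~2]{V}.

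\medskip
In both cases all local minimizers are mixed-binary for $\eps<1/(2\sqrt2\,NL)$. This bound depends on the size of the problem only through $L$. In contrast with the bound obtained from strict concavity, it does not involve the curvature of $G$, which can be large when a nonsmooth lower level is approximated by a smooth one.

\section{Conclusion}
\label{sec:conc}

We have shown that an arbitrarily small explicit modification of the quadratic penalty eliminates all fractional local minimizers of Lipschitz objectives, on all $0/1$ polytopes at once. The relax and penalize method then terminates without any proximity hypothesis, also in a first-order form with inexact hypergradients. The threshold is optimal up to a factor of order $\log\ell$, and we leave open whether this factor can be removed. As in~\cite{V}, the guarantees for local methods concern integrality and do not bound the gap to the globally optimal value.

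\appendix

\section{Auxiliary results}
\label{app:aux}

\begin{lemma}\label{lem:psi}
Let $\theta,\theta'\in[0,1]^p$ and $g\in\D(\theta)$, with $u,j,\nu,z$ as in \eqref{eq:g}.
\begin{enumerate}
\item For every $i$, $\ 1-2d_i(\theta)+\frac1{2N}\le z_i\le\min\{1-2d_i(\theta)+\frac2N,\,1+\frac1N\}$.
\item $\psi_N(\theta')\le\psi_N(\theta)+\ip g{\theta'-\theta}$. In particular, $\psi_N$ is concave.
\item $\varphi\le\psi_N\le\min\{(1+4/N)\varphi,\,p\}$. For $\norm{\cdot}_1$, the function $\psi_N$ is $(1+1/N)$-Lipschitz and $\psi_N-\varphi$ is $(2/N)$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At $t\in[0,1/2]$, the right derivative of $Nh$ counts the $k\in[N+1]$ with $k>2Nt$, and the left derivative counts those with $k\ge2Nt$. Both counts are at most $N+1$ and lie between $N+1-2Nt$ and $N+2-2Nt$.

(ii) Write $d_i=d_i(\theta)$ and $d_i'=d_i(\theta')$. Since $h$ is concave, $\max_id_i=d_j$ and $\max_id_i'\ge d_j'$, we have
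\[
\psi_N(\theta')-\psi_N(\theta)\le\sum_i\frac{\nu_i}N(d_i'-d_i)-\frac{d_j'-d_j}{2N}=\sum_iz_i(d_i'-d_i).
\]
Now use $z_i>0$ and $d_i'\le\abs{\theta_i'-u_i}=d_i+(1-2u_i)(\theta_i'-\theta_i)$.

(iii) Integrating the bounds on the derivative of $h$ gives $t/N\le h(t)-t(1-t)\le2t/N$ and $h(t)\le1$ on $[0,1/2]$. The first claim follows because $\varphi=\sum_id_i(1-d_i)$ and $\max_id_i\le\sum_id_i\le2\varphi$. The function $\psi_N$ is Lipschitz, hence differentiable almost everywhere. At an interior point of differentiability, (ii) shows that its gradient is $g$. Since $\partial_i\varphi(\theta)=(1-2u_i)(1-2d_i)$, part (i) gives $\norm g_\infty\le1+1/N$ and $\norm{g-\nabla\varphi(\theta)}_\infty\le2/N$.
\end{proof}

\begin{lemma}\label{lem:parity}
Let $\theta\in P$ with $0<\theta_j<1$. Let $g\in\R^p$ be such that $2Ng$ is an integer vector whose only odd entry is the $j$th. Then there is a unit vector $e$ such that $\ip ge\le-\sigma$ and $\theta\pm te\in P$ for all small $t>0$.
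\end{lemma}

\begin{proof}
Let $\Phi$ be the face of $P$ that contains $\theta$ in its relative interior. The vertices of $\Phi$ are binary, and their $j$th coordinates take both values because $0<\theta_j<1$. The graph of a polytope is connected, so $\Phi$ has an edge $[v,v']$ with $v_j\ne v_j'$. It is also an edge of $P$, whence $\norm{v'-v}\le\ell$.

The integer $2N\ip g{v'-v}$ is a sum of one odd term and of even terms, so it is nonzero. After exchanging $v$ and $v'$ if necessary, $\ip g{v'-v}\le-1/(2N)$. The vector $e=(v'-v)/\norm{v'-v}$ is parallel to $\Phi$ and has the stated properties.
\end{proof}

\section{Proof of Theorem~\ref{thm:quad}}
\label{app:quad}

Suppose that $\delta=\dist(\bar\theta,\Tb)>0$, and let $u\in\Tb$ attain this distance. Write $\bar\theta=\sum_{v\in\Tb}x_vv$ as a convex combination. Since $\norm v^2=\sum_iv_i$ for binary $v$,
\[
\delta^2\le\sum_vx_v\norm{v-\bar\theta}^2=\sum_i\bar\theta_i-\norm{\bar\theta}^2=\varphi(\bar\theta).
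\]
We also have $\varphi(\bar\theta)\ge\delta/2$. For $\delta\ge1/2$ this follows from the previous bound. For $\delta<1/2$ it follows from $\varphi(\bar\theta)=\sum_i\abs{\bar\theta_i-u_i}(1-\abs{\bar\theta_i-u_i})\ge\norm{\bar\theta-u}_1/2$.

For $t\in[0,1]$, the point $\theta_t=\bar\theta+t(u-\bar\theta)\in\Theta$ satisfies
\[
\varphi(\bar\theta)-\varphi(\theta_t)=t\big(\varphi(\bar\theta)-\delta^2\big)+t^2\delta^2 .
\]
If $\delta\ge\rho$, take $t=\rho/\delta$, so that this decrease is at least $\rho^2>\eps L\rho$. If $\delta<\rho$, take $t=1$, so that it is at least $\delta/2>\eps L\delta$. In both cases $\theta_t\in B_\rho(\bar\theta)$ and $\varphi/\eps$ drops by more than $L\norm{\theta_t-\bar\theta}$, a contradiction. The claim on global minimizers follows as at the end of the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We touch $\psi$ from below by a paraboloid near the center of the cube. We then construct a $0/1$ polytope that passes very close to the contact point and is almost orthogonal to the gradient of the paraboloid there.

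We use the Shapley--Folkman lemma~\cite{S} in the following form. Given finitely many finitely supported distributions on $\R^D$, one can replace each by a distribution on a subset of its support, so that the sum of the means is unchanged and all but at most $D$ of the new distributions are point masses.

\begin{lemma}\label{lem:flat}
There is $n_0\ge3$ such that the following holds for $n\ge n_0$, with $k=\lceil5\log_2n\rceil$ and $q=3k+1$. Let $g\in[-1,1]^n$ and $\norm{\theta^*-\ctr}_\infty\le1/(2n)$. Then there are a $0/1$ polytope $\Theta\subseteq[0,1]^n$ and $\theta^0\in\Theta$ such that $\norm{\theta^0-\theta^*}_1\le n^{-4}$ and
\[
\abs{\ip g{\theta-\theta^0}}\le\frac{10q}{\sqrt n}\norm{\theta-\theta^0}\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
Set $Q=2^k\ge n^5$ and $S=5Q-3$. Define $r_i=\lfloor S\theta_i^*\rfloor-2Q$ and $\theta_i^0=(r_i+2Q)/S$. Then $\norm{\theta^0-\theta^*}_1\le n/S\le n^{-4}$. For large $n$ we also have $\abs{\theta_i^0-1/2}\le1/n$ and $Q/4\le r_i<3Q/4$ for every $i$.

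Let $x\in\R^{3k+2}$ consist of three copies of $(1,2,\dots,2^{k-1})/S$, followed by $(Q,Q)/S$. Its entries sum to $1$. We construct a binary $n\times(3k+2)$ matrix whose $i$th row $\alpha^i$ satisfies $\ip{\alpha^i}x=\theta_i^0$.

\emph{Step 1: a random row.} Fix $i$. Let $A_1,A_2$ be independent and uniform on $\{0,\dots,Q-1\}$, and let $A_3=(r_i-A_1-A_2)\bmod Q$. Then $A_1+A_2+A_3=r_i+\omega Q$ with $\omega\in\{0,1,2\}$. Choose $(b,b')\in\{0,1\}^2$ uniformly subject to $b+b'=2-\omega$. Let $\alpha^i$ list the binary digits of $A_1,A_2,A_3$, followed by $b,b'$. By construction, $\ip{\alpha^i}x=(r_i+2Q)/S=\theta_i^0$. Put
\[
y^i=(\alpha_1^i-\theta_i^0,\dots,\alpha_{3k}^i-\theta_i^0,\,b-b')\in[-1,1]^q .
\]
The numbers $A_1,A_2,A_3$ are uniform and pairwise independent, so the $3k$ digits are pairwise independent fair bits. Given $(A_1,A_2)$, the variable $b-b'$ has mean zero. It is therefore uncorrelated with the digits, and its variance is the probability that $\omega=1$. This probability is at least $1/16$, since $\omega=1$ whenever $A_1,A_2\in[3Q/8,5Q/8[$. Hence the covariance of $y^i$ is diagonal with entries at least $1/16$, and
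\begin{equation}\label{eq:mom}
\Big\lVert\sum_{i=1}^ng_i\,\E y^i\Big\rVert\le\sqrt q,
\qquad
\sum_{i=1}^n\E\,y^i(y^i)^\top\succeq\frac n{16}\,\mathrm{Id}.
\end{equation}

\emph{Step 2: selecting the rows.} Apply the Shapley--Folkman lemma to the random vectors $(g_iy^i,\,y^i(y^i)^\top)$, with $D=q+q^2$. This fixes all rows outside a set $I$ with $\abs I\le D$ and preserves both sums in \eqref{eq:mom}. Since $\norm{y^i}^2\le q$ and $Dq=O(\log^3n)$, for large $n$ we obtain
\[
\sum_{i\notin I}y^i(y^i)^\top\succeq\Big(\frac n{16}-Dq\Big)\mathrm{Id}\succeq\frac n{25}\,\mathrm{Id}.
\]
Apply the lemma again, in $\R^q$, to the vectors $g_iy^i$ with $i\in I$. This leaves at most $q$ random rows and preserves the first sum in \eqref{eq:mom}. Draw these rows independently. The expected squared distance of $\sum_ig_iy^i$ from its mean is at most $q^2$, so some outcome is within distance $q$ of the mean. For that outcome, the $n\times q$ matrix $Y$ with rows $y^i$ satisfies
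\begin{equation}\label{eq:Y}
\norm{Y^\top g}\le2q,\qquad\norm{Yw}\ge\frac{\sqrt n}5\norm w\quad\text{for all }w\in\R^q .
\end{equation}

\emph{Step 3: the polytope.} Let $v^1,\dots,v^{3k+2}\in\{0,1\}^n$ be the columns of the matrix with rows $\alpha^i$, and let $\Theta$ be their convex hull. Then $\theta^0=\sum_jx_jv^j\in\Theta$. The columns of $Y$ are the vectors $v^j-\theta^0$ for $j\le3k$ and the vector $v^{3k+1}-v^{3k+2}$. Since $\sum_jx_j(v^j-\theta^0)=0$ and $x_{3k+1}=x_{3k+2}>0$, the range of $Y$ also contains $(v^{3k+1}-\theta^0)+(v^{3k+2}-\theta^0)$. So it contains every $v^j-\theta^0$. For $\theta\in\Theta$ we can thus write $\theta-\theta^0=Yw$, and \eqref{eq:Y} gives
\[
\abs{\ip g{Yw}}\le2q\norm w\le\frac{10q}{\sqrt n}\norm{Yw}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in the face $[0,1]^n\times\{0\}^{p-n}$, identified with $[0,1]^n$. Every $0/1$ polytope in this face has edges of length at most $\sqrt n$. On the box $K=\{\theta\colon\norm{\theta-\ctr}_\infty\le1/n\}$ we have $\norm{\nabla\varphi}_\infty\le2/n$. Under either hypothesis, $\psi$ is therefore $3\kappa$-Lipschitz on $K$ for $\norm{\cdot}_1$. After dividing $\psi$ and $\eps$ by $3\kappa$, we may assume that this constant is $1$ and that $\eps L\ge C\log n/(3\sqrt n)$.

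For $n<n_0$, take $\Theta=[0,1]^n$ and $\theta^0=\ctr$. The point $\theta^0$ is a local minimizer when $\eps L\ge\sqrt n$, which holds if $C$ is large enough.

Let $n\ge n_0$, and let $\theta^*$ minimize $\psi(\theta)+n\norm{\theta-\ctr}^2$ on $K$. Then $\abs{\theta_i^*-1/2}\le1/(2n)$ for all $i$, since otherwise moving $\theta^*_i$ slightly towards $1/2$ would lower the value. Hence $g=-2n(\theta^*-\ctr)\in[-1,1]^n$, and minimality of $\theta^*$ reads
\[
\psi(\theta)\ge\psi(\theta^*)+\ip g{\theta-\theta^*}-n\norm{\theta-\theta^*}^2\qquad\text{for all }\theta\in K .
\]
Take $\Theta$ and $\theta^0$ from Lemma~\ref{lem:flat}, and put $\rho=n^{-2}$. Then $B_\rho(\theta^0)\subseteq K$, and $K$ contains no binary point. Both $\abs{\psi(\theta^*)-\psi(\theta^0)}$ and $\abs{\ip g{\theta^0-\theta^*}}$ are at most $n^{-4}$. For $\theta\in\Theta$ with $\norm{\theta-\theta^0}=\rho$ we have $\norm{\theta-\theta^*}\le2\rho$, and so
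\[
\psi(\theta)-\psi(\theta^0)\ge-\frac{10q}{\sqrt n}\rho-2n^{-4}-4n\rho^2\ge-\Big(\frac{10q}{\sqrt n}+\frac5n\Big)\rho .
\]
Since $q=O(\log n)$, the last expression exceeds $-\eps L\rho$ if $C$ is large enough. The penalized objective is then strictly larger at every such $\theta$ than at $\theta^0$. Its minimum over the compact set $\Theta\cap B_\rho(\theta^0)$ is thus attained in the open ball, at a fractional local minimizer on $\Theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

We use the Tarski--Seidenberg theorem, the basic properties of dimension, and the following two facts \cite{BCR,vdD}. By $C^2$ cell decomposition, a semialgebraic subset of $\R^n\times\R$ with finite fibers over $\R^n$ is a finite union of graphs of semialgebraic $C^2$ functions on cells. By Hardt's theorem, the image of a continuous semialgebraic map $\pi$ has a finite semialgebraic partition into sets $T$ such that each $\pi^{-1}(T)$ is homeomorphic to a product $T\times X$, with $\pi$ corresponding to the projection onto $T$.

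Fix a face $\Phi$ of $\Theta$ of dimension $n\ge1$. Interiors and boundaries below are relative to its affine hull. Let $\Pi$ be the orthogonal projection onto the linear space parallel to $\Phi$. Consider the semialgebraic set
\[
M=\{(\lambda,\theta)\colon\theta\in\operatorname{int}\Phi,\ \lambda\text{ is a local minimizer of }G(\cdot,\theta)\text{ on }\Lambda\}
\]
and the map $\pi(\lambda,\theta)=(\theta,G(\lambda,\theta))$ on $M$. Each local minimum value of $G(\cdot,\theta)$ is its minimum over the intersection of $\Lambda$ with a ball of rational center and radius. The fibers of $\pi(M)$ over $\theta$ are therefore countable and, being semialgebraic, finite.

Apply Hardt's theorem to $\pi$ and decompose each piece into cells. This writes $\pi(M)$ as a finite union of graphs of $C^2$ functions $V\colon\Omega\to\R$ with the following lifting property. If $(\lambda,\theta)\in M$ and $\pi(\lambda,\theta)$ lies on the graph of $V$, then there is a continuous $\gamma\colon\Omega\to\Lambda$ such that
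\[
\gamma(\theta)=\lambda\qquad\text{and}\qquad G(\gamma(\theta'),\theta')=V(\theta')\quad\text{for all }\theta'\in\Omega .
\]
Let $Z\subseteq\Phi$ be the union of the boundaries of the cells $\Omega$. Then $\dim Z\le n-1$.

We have $\partial_i\varphi_{a,b}(\theta)=(1+a_i)(1-2\theta_i)+b_i\theta_i(2-3\theta_i)$, and the polynomials $1-2t$ and $t(2-3t)$ have no common zero. For each $\theta$, the affine map $(a,b)\mapsto\Pi\nabla\varphi_{a,b}(\theta)$ thus has rank $n$. Consequently, the set of triples $(\theta,a,b)$ with $\theta\in Z$ and $\Pi\nabla\varphi_{a,b}(\theta)=0$ has dimension at most $(n-1)+(2p-n)<2p$. Its projection onto $(a,b)$ is a null set. We discard these null sets for all faces $\Phi$ and fix a remaining pair $(a,b)$.

Suppose that there are local minimizers $(\lambda^k,\theta^k)$ with $\theta^k$ fractional, for parameters $\eps_k\to0$. Along a subsequence, all $\theta^k$ lie in the relative interior of one face $\Phi$ of positive dimension, all $\pi(\lambda^k,\theta^k)$ lie on the graph of one function $V\colon\Omega\to\R$, and $\theta^k\to\theta^*$.

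Local minimality and the Lipschitz bound give $\norm{\Pi\nabla\varphi_{a,b}(\theta^k)}\le\eps_kL$. Hence $\Pi\nabla\varphi_{a,b}(\theta^*)=0$, so $\theta^*\notin Z$. As $\theta^*$ is in the closure of $\Omega$, it is an interior point of $\Omega$. By the lifting property, $\theta^k$ is then an interior local minimizer of $V+\varphi_{a,b}/\eps_k$ on $\Omega$ for large $k$. But the Hessian of $V$ is bounded near $\theta^*$, while that of $\varphi_{a,b}$ is diagonal with entries $-2(1+a_i)+b_i(2-6\theta_i)\le-1$. For large $k$ this contradicts the second-order necessary condition. \qed

\end{document}
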